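\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\D}{\mathrm{d}}
\newcommand{\E}{\mathbf{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Entropy: A Short Proof of the\\ ``No More Entropies'' Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gorban, Gorban and Judge classified the smooth divergences of positive, possibly incomplete, finite distributions with three properties: they do not increase in continuous-time Markov chains, they become sums over states after one strictly monotonic change of scale, and they become additive for independent systems after another. On probability distributions with a fixed equilibrium, such a divergence is either constant or an increasing function of a Cressie--Read divergence or of a convex combination of the Shannon and Burg relative entropies. We give a short self-contained proof, with continuity in place of smoothness. The problem reduces to the equation $k(xy)=k(x)k(y)+\gamma(x-1)(y-1)$, and the cases $\gamma=0$ and $\gamma\neq0$ give the two families. A separate short argument recovers the same authors' description of the local Markov order.
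\end{abstract}

\section{Introduction}

\subsection{A Bit of History: Two Families of Entropies}

Markov chains have many Lyapunov functions, and few of them respect independence.

In 1961, A.~R\'enyi \cite{Renyi} introduced a family of divergences that are additive for independent systems. In 1963, I.~Csisz\'ar \cite{Csiszar} and T.~Morimoto \cite{Morimoto} studied the sums $\sum_i p_i^*h(p_i/p_i^*)$ with convex $h$, which decrease in every Markov chain with equilibrium $P^*$. Two families of such sums date from 1984: the power divergences of N.~Cressie and T.~Read \cite{CR}, and the combinations of the Shannon and Burg relative entropies proposed by A.N.~Gorban \cite{G1984}.

In 2003, P.~Gorban \cite{PG} showed that only these two families can be made additive by a change of scale. In 2010, this classification became the ``No More Entropies'' theorem of A.N.~Gorban, P.A.~Gorban and G.~Judge \cite[Theorem~1]{GGJ}. The proof in these papers takes as many derivatives of $h$ and of the scale function as it needs. It eliminates the scale function by a sequence of differential operators, arrives at an Euler equation, and integrates back to four families of candidates. The extraneous candidates are then removed by substitution into an earlier equation.

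In 2026, R.~Cruz, F.P.~Calmon and Q.~Yu \cite{CCY} obtained the same two families without smoothness. They start from a Csisz\'ar--Morimoto divergence and allow any composition law for independent systems. After showing that the law is affine in each argument, they symmetrize the divergence. They solve the resulting quadratic functional equation by proving that a certain rate of vanishing exists and determines the solution. To undo the symmetrization, they solve a second, linear equation, whose kernel has three possible forms.

\subsection{Key Points}

The classification is known; our contribution is a simpler proof. Once the divergence has been reduced to Csisz\'ar--Morimoto form, the proof has three steps.
\begin{enumerate}
\item Joining an independent two-state system replaces $h(x)$ by an average of two dilations $h(xy)$ and $h(xz)$. The order of distributions does not change, so this average is a multiple of $h$ plus an affine function.
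\item Passing to $k(x)=x^2h''(x)/h''(1)$ removes the affine function and identifies the multiple. What remains is
\begin{equation}\label{key}
k(xy)=k(x)k(y)+\gamma(x-1)(y-1).
\end{equation}
\item If $\gamma=0$, then $k$ is a power. If $\gamma\ne0$, then computing $k(4x)$ in two ways shows that $k$ is affine. These are the two families.
\end{enumerate}
The scale functions are never differentiated, no symmetrization is needed, and no extraneous families arise.

Several ingredients have predecessors. The first step is a form of the classical principle that an order determines its additive representation up to an affine change; compare the uniqueness of quasi-arithmetic means \cite[Chapter~III]{HLP}, the lemma on functionally dependent traces in \cite{ET}, and \cite[Theorem~15]{CCY}. Two-state systems are also used as tests in \cite{CCY}. The function $x^2h''(x)$ occurs in criteria for subadditivity of divergences \cite{AG}. Evaluating a function of a triple product in two ways is a standard device for functional equations \cite{Aczel}.

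\subsection{Structure of the Paper}

Section~\ref{sec:families} fixes the notation and lists the textbook facts we use. In Section~\ref{sec:main} we state and prove the classification theorem. Section~\ref{sec:order} is independent of that proof and treats the other theorem in the main text of \cite{GGJ}, the description of the local Markov order.

\section{Non-Classical Entropies and Markov Chains}\label{sec:families}

\subsection{The Two Families}

A \emph{distribution} is a vector $P=(p_1,\ldots,p_n)$, $n\ge1$, with $p_i>0$ and $\sum_ip_i\le1$. It is \emph{complete} if the sum equals $1$. For a convex function $h$ on $]0,\infty[$, put
\[
H_h(P\|P^*)=\sum_i p_i^*\,h\!\left(\frac{p_i}{p_i^*}\right).
\]
The \emph{Cressie--Read divergences} correspond to
\begin{equation}\label{CRfam}
h(x)=\frac{x(x^\lambda-1)}{\lambda(\lambda+1)},\qquad
x^2h''(x)=x^{\lambda+1}\qquad(\lambda\in\mathbb R),
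\end{equation}
where $h(x)=x\ln x$ for $\lambda=0$ and $h(x)=-\ln x$ for $\lambda=-1$. The \emph{Shannon--Burg combinations} $\beta D_{\rm KL}(P\|P^*)+(1-\beta)D_{\rm KL}(P^*\|P)$ correspond to
\begin{equation}\label{SBfam}
h(x)=\beta x\ln x-(1-\beta)\ln x,\qquad
x^2h''(x)=\beta x+1-\beta\qquad(0\le\beta\le1).
\end{equation}
In both families $h(1)=0$.

\subsection{The Master Equation}

The continuous-time Markov chains with states $A_1,\ldots,A_n$ and a complete equilibrium distribution $P^*$ are given by
\begin{equation}\label{master}
\frac{\D p_i}{\D t}=\sum_{j}w_{ij}\left(\frac{p_j}{p_j^*}-\frac{p_i}{p_i^*}\right),
\qquad w_{ij}\ge0,\qquad \sum_jw_{ij}=\sum_jw_{ji}.
\end{equation}
Here $w_{ii}=0$, and $w_{ij}/p_j^*$ is the rate of the transition $A_j\to A_i$. We write $A_i\rightleftarrows A_j$ for the chain with $w_{ij}=w_{ji}=1$ and all other coefficients zero.

\subsection{Facts about Functions of One Variable}

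The proof of the classification uses only the following standard facts. All intervals are open.
\begin{enumerate}
\item[(a)] Monotonic functions and locally Lipschitz functions are differentiable almost everywhere. A locally Lipschitz function is an integral of its derivative.
\item[(b)] A convex function is locally Lipschitz and has a non-decreasing right derivative. Where the right derivative is continuous, the function is differentiable.
\item[(c)] A locally bounded midpoint convex function is convex \cite{Jensen}.
\item[(d)] A measurable positive solution of Cauchy's equation $k(xy)=k(x)k(y)$ on $]0,\infty[$ is a power of $x$ \cite{Aczel}.
\end{enumerate}

\section{Characterization of Entropy by Three Properties}\label{sec:main}

\subsection{The ``No More Entropies'' Theorem}

As in \cite{GGJ}, a divergence $H(P\|P^*)$ is a real function of two distributions of the same length, complete or not. We impose three conditions.
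\begin{enumerate}
\item \emph{Trace form after a change of scale.} There are a function $f$ and a strictly monotonic function $\phi$, the same for all $n\ge1$, such that
\[
H(P\|P^*)=\phi\bigl(F(P\|P^*)\bigr),\qquad F(P\|P^*)=\sum_if(p_i,p_i^*).
\]
\item \emph{Lyapunov property.} $H(P(t)\|P^*)$ does not increase along any complete solution $P(t)$ of any equation (\ref{master}).
\item \emph{Additivity after a change of scale.} There is a strictly monotonic function $\psi$ such that, for complete distributions and $Q\otimes R=(q_ir_j)$,
\[
\psi\bigl(H(Q\otimes R\|Q^*\otimes R^*)\bigr)
=\psi\bigl(H(Q\|Q^*)\bigr)+\psi\bigl(H(R\|R^*)\bigr).
\]
\end{enumerate}
No other regularity of $f$, $\phi$ or $\psi$ is assumed. Changing the sign of $f$ if necessary, we take $\phi$ to be increasing.

\begin{theorem}\label{main}
Let $H(P\|P^*)$ be continuous in $P$ and satisfy conditions 1--3. Then there are a function $h_0$ from the family (\ref{CRfam}) or (\ref{SBfam}), constants $\kappa\ge0$ and $\mu$, and a function $c$ such that
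\begin{equation}\label{fform}
f(p,p^*)=\kappa\,p^*h_0(p/p^*)+\mu p+c(p^*)\qquad(0<p,p^*<1).
\end{equation}
In particular, for all complete $P$ and $P^*$,
\begin{equation}\label{Hform}
H(P\|P^*)=\phi\bigl(\kappa H_{h_0}(P\|P^*)+F(P^*\|P^*)\bigr).
\end{equation}
\end{theorem}

This is Theorem~1 of \cite{GGJ}, with continuity in place of $C^1$ smoothness. If $\kappa=0$, then (\ref{Hform}) does not depend on $P$. Otherwise it is a strictly increasing transformation of $H_{h_0}$. One transformation serves all equilibria when $H(P^*\|P^*)$ is constant, for example when it is zero. In general the term $F(P^*\|P^*)$, which is left implicit in \cite{GGJ}, is needed: the function $D_{\rm KL}(P\|P^*)-\sum_ip_i^*\ln p_i^*$ satisfies all three conditions.

\subsection{Reduction to a Convex Function}

The first lemma and the use of the chain $A_1\rightleftarrows A_2$ come from \cite{PG,GGJ}, where $f$ is differentiable. The second paragraph of our proof removes that assumption, and can be skipped if $f$ is $C^1$.

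\begin{lemma}\label{L1}
There are a convex function $h$ on $]0,\infty[$ and a function $c$ such that $f(p,p^*)=p^*h(p/p^*)+c(p^*)$ for $0<p,p^*<1$.
\end{lemma}

\begin{proof}
Write $f_a(p)=f(p,a)$. Let $\varepsilon>0$, $p+q+\varepsilon<1$ and $a+b<1$. Consider the three-state chain $A_1\rightleftarrows A_2$ with equilibrium $(a,b,1-a-b)$. It conserves $p_1+p_2$ and drives $p_1/a-p_2/b$ monotonically to zero. If $p/a\ge(q+\varepsilon)/b$, the solution starting at $(p_1,p_2)=(p+\varepsilon,q)$ therefore passes through $(p,q+\varepsilon)$ or tends to it. Condition 2 and continuity of $H$ give
\begin{equation}\label{incr}
f_a(p+\varepsilon)-f_a(p)\ \ge\ f_b(q+\varepsilon)-f_b(q)
\qquad\text{if}\quad \frac pa\ge\frac{q+\varepsilon}b .
\end{equation}

We claim that each $f_a$ is locally Lipschitz. The function $\phi(f_b(p))=H(p\|b)$ attains its extrema on compact intervals, so $f_b$ is locally bounded. For $b<1/2$, inequality (\ref{incr}) with $a=b$ and $p=q+\varepsilon$ shows that $f_b$ is midpoint convex on $]0,1/2[$. By (c), it is convex there. Now fix $p_0,a\in\,]0,1[$ and choose small $b,q_-,q_+$ with $q_-/b<p_0/a<q_+/b$. For $p$ near $p_0$ and small $\varepsilon$, (\ref{incr}) places $f_a(p+\varepsilon)-f_a(p)$ between the two numbers $f_b(q_\pm+\varepsilon)-f_b(q_\pm)$. These are $O(\varepsilon)$ and do not depend on $p$, which proves the claim.

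Divide (\ref{incr}) by $\varepsilon$ and let $\varepsilon\to0$. Wherever the derivatives exist,
\[
f_a'(p)\ge f_b'(q)\qquad\text{if}\quad p/a>q/b .
\]
The restrictions $p+q<1$ and $a+b<1$ can be dropped here: compare both sides with a derivative $f_d'(r)$, where $r,d$ are small and $p/a>r/d>q/b$. Hence the function $u(x)=\inf\{f_a'(p):p/a>x\}$, with the infimum over both $p$ and $a$, is finite and non-decreasing. Moreover, $f_a'(p)$ lies between the one-sided limits of $u$ at $p/a$. So for each $a$ we have $f_a'(p)=u(p/a)$ for almost all $p$. Integration proves the lemma with $h(x)=\int_1^xu(s)\,\D s$.
\end{proof}

If $h$ is affine, Theorem~\ref{main} holds with $\kappa=0$. In the rest of its proof we assume that $h$ is not affine.

\subsection{Joining a Two-State System}

For positive numbers $y,z$ on opposite sides of $1$, let $Y=Y_{y,z}$ be the random variable that takes the values $y,z$ with probabilities
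\[
r_1^*=\frac{1-z}{y-z},\qquad r_2^*=\frac{y-1}{y-z}.
\]
Its expectation is $\E Y=1$. Thus $R^*=(r_1^*,r_2^*)$ and $R=(yr_1^*,zr_2^*)$ are complete distributions.

\begin{lemma}\label{L2}
For each such $Y$ there are constants $A,B,C$ such that
\begin{equation}\label{eigen}
\E\,h(xY)=Ah(x)+Bx+C\qquad\text{for all }x>0 .
\end{equation}
\end{lemma}

\begin{proof}
The function $g(x)=\E\,h(xY)$ is convex. Fix a complete $Q^*$ and put $x_i=q_i/q_i^*$. By Lemma~\ref{L1}, $F(Q\|Q^*)$ and $F(Q\otimes R\|Q^*\otimes R^*)$ are, up to terms independent of $Q$,
\begin{equation}\label{sums}
\sum_iq_i^*h(x_i)\qquad\text{and}\qquad\sum_iq_i^*g(x_i).
\end{equation}
By condition 3, a change of the complete distribution $Q$ that increases the first sum also increases the second.

Take any three points $x_1,x_2,x_3$ at which both $h$ and $g$ are differentiable. They occur as the first three ratios of a four-state system: take $q_i^*=\delta$ and $q_i=\delta x_i$ for $i\le3$, with $\delta$ small, and give the remaining probability to the fourth state. If the three points $(h'(x_i),g'(x_i))$ were not collinear, we could solve
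\[
\sum_{i=1}^3v_i=0,\qquad\sum_{i=1}^3v_ih'(x_i)=1,\qquad\sum_{i=1}^3v_ig'(x_i)=-1 .
\]
A small shift of $Q$ along $(v_1,v_2,v_3,0)$ would then increase the first sum and decrease the second, which is impossible.

So all the points $(h'(x),g'(x))$ lie on one line. This line is not vertical, because $h$ is not affine. Hence $g'=Ah'+B$ almost everywhere, and integration gives (\ref{eigen}).
\end{proof}

\begin{lemma}\label{L3}
The second derivative $h''(x)$ exists for every $x>0$.
\end{lemma}

\begin{proof}
Let $u$ be the right derivative of $h$. By (a), there is an $x_0$ such that $u$ is differentiable at $x_0/2$, $x_0$ and $2x_0$. Given $y\ne1$, choose $z\in\{1/2,2\}$ on the other side of $1$. The right derivative of (\ref{eigen}) is
\[
r_1^*y\,u(xy)+r_2^*z\,u(xz)=Au(x)+B .
\]
All terms except the first are differentiable at $x=x_0$, so $u$ is differentiable at $x_0y$. Thus $u$ is differentiable everywhere, and $h'=u$ by (b).
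\end{proof}

\subsection{One Equation for Both Families}\label{sec:equation}

\begin{proof}[Proof of Theorem~\ref{main}]
Put $k(x)=x^2h''(x)\ge0$. Differentiating (\ref{eigen}) twice and multiplying by $x^2$, we obtain
\[
\E\,k(xY)=Ak(x).
\]
If $k(1)=0$, then $\E\,k(Y)=0$ for every $Y$, so $k\equiv0$ and $h$ is affine. Hence $\kappa=k(1)$ is positive. Divide $h$ by $\kappa$, so that now $k(1)=1$.

Setting $x=1$ gives $A=\E\,k(Y)$. Therefore the symmetric function
\[
\Delta(x,y)=k(xy)-k(x)k(y)
\]
satisfies $\E\,\Delta(x,Y)=0$. For $Y=Y_{y,z}$ this reads
\[
\frac{\Delta(x,y)}{y-1}=\frac{\Delta(x,z)}{z-1}.
\]
Since $y$ and $z$ are arbitrary points on opposite sides of $1$, the quotient has the same value for all $y\neq1$. Also $\Delta(x,1)=0$. Thus $\Delta(x,y)=(y-1)\Delta(x,2)$ for all $x,y$, and by symmetry $\Delta(x,2)=(x-1)\Delta(2,2)$. We have reached equation (\ref{key}):
\[
k(xy)=k(x)k(y)+\gamma(x-1)(y-1),\qquad\gamma=k(4)-k(2)^2 .
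\]

\emph{Case $\gamma=0$.} The function $k$ is multiplicative and measurable. It is positive because $k(x)k(1/x)=1$. By (d), $k(x)=x^{\lambda+1}$ for some real $\lambda$, as in (\ref{CRfam}).

\emph{Case $\gamma\ne0$.} Apply the equation to $4\cdot x$ and to $2\cdot(2x)$:
\begin{align*}
k(4x)&=k(4)k(x)+3\gamma(x-1),\\
k(4x)&=k(2)^2k(x)+\gamma k(2)(x-1)+\gamma(2x-1).
\end{align*}
Subtracting and dividing by $\gamma$ gives $k(x)=\beta x+1-\beta$, where $\beta=k(2)-1$. Since $k\ge0$ on $]0,\infty[$, we have $0\le\beta\le1$, as in (\ref{SBfam}).

In both cases the original $h$ has the same second derivative as $\kappa h_0$, with $h_0$ in one of the two families. So $h-\kappa h_0$ is affine, and Lemma~\ref{L1} gives (\ref{fform}) after a change of $c$. Summing over the states and using $h_0(1)=0$ gives (\ref{Hform}) for $n\ge2$. For $n=1$, (\ref{Hform}) holds because $P=P^*$.
\end{proof}

\noindent\textbf{Remark 1.} Both families do satisfy conditions 1--3. Condition 2 is the $H$-theorem of \cite{Morimoto}. The Shannon--Burg combinations are additive as they stand. For the family (\ref{CRfam}) with $\lambda\ne0,-1$, take $\psi(s)=\ln(1+\lambda(\lambda+1)s)$. The limits $\max_i(p_i/p_i^*)-1$ and $\max_i(p_i^*/p_i)-1$, which are added in \cite{GGJ} in the non-smooth case, do not satisfy condition 1 literally: for $n\ge3$ their level sets contain segments, which (\ref{Hform}) excludes when $\kappa>0$.

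\medskip
\noindent\textbf{Remark 2.} The proof also covers the arbitrary composition laws of \cite{CCY}. In Lemma~\ref{L2} it is enough that the second sum in (\ref{sums}) be \emph{some} function of the first. Indeed, if the three points are not collinear, then $s=\sum v_ih'(x_i)$ and $t=\sum v_ig'(x_i)$ are coordinates on the plane $\sum v_i=0$. The shift by $v$ changes the two sums by $s$ and $t$, up to $o(|s|+|t|)$. On the segment $t=\varepsilon$, $|s|\le\varepsilon$, with $\varepsilon>0$ small, the first change vanishes somewhere by continuity, while the second stays positive. This is a contradiction. Lemma~\ref{L3} and the determination of $h$ in Section~\ref{sec:equation} use only convexity and (\ref{eigen}), so they apply unchanged.

\section{Local Markov Order}\label{sec:order}

Fix complete distributions $P,P^*$ and put $x_i=p_i/p_i^*$. The local Markov order is given by the convex cone $\mathbf Q_{(P,P^*)}$ of the velocities $\D P/\D t$ at $P$ of all chains (\ref{master}). In \cite[Theorem~2]{GGJ} and \cite{G2013}, this cone is found by decomposing a chain into cycles and shortening the cycles by induction. Duality reduces the result to the usual computation behind the $H$-theorem. Let $e_1,\ldots,e_n$ be the standard basis of $\mathbb R^n$.

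\begin{theorem}
$\mathbf Q_{(P,P^*)}=\operatorname{cone}\{e_j-e_i: x_i>x_j\}$. In particular, every extreme ray is generated by the velocity of a chain $A_i\rightleftarrows A_j$.
\end{theorem}

\begin{proof}
The chain $A_i\rightleftarrows A_j$ has velocity $(x_i-x_j)(e_j-e_i)$, which gives one inclusion.

By Farkas' lemma, a vector $v$ belongs to a finitely generated cone if $s\cdot v\le0$ for every $s$ whose scalar products with the generators are non-positive. So let $v$ be a velocity, and let $s_i\ge s_j$ whenever $x_i>x_j$. There is a convex function $h$ with a supporting line of slope $s_i$ at each $x_i$: integrate the step function $x\mapsto\max\{s_i:x_i\le x\}$, extended by $\min_is_i$ to the left of all the $x_i$. Then
\[
s\cdot v=\sum_{i,j}w_{ij}s_i(x_j-x_i)\le\sum_{i,j}w_{ij}\bigl(h(x_j)-h(x_i)\bigr)=0,
\]
where the last equality is the balance condition in (\ref{master}).
\end{proof}

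\section{Conclusion}

The Cressie--Read and Shannon--Burg families are the two branches of equation (\ref{key}): $x^2h''(x)$ is a power on one branch and an affine function on the other. They meet at the functions $x$ and $1$, that is, at the Shannon and Burg relative entropies.

The proof uses the Lyapunov property only for three states, and additivity only for a four-state system joined to a two-state system. The argument in \cite[Section~4]{PG} needs subsystems with six states, and it was suggested there that four should suffice. Subsystems with at most four states are indeed enough.

\end{document}
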